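\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbI}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}

\title{Stable, accurate and efficient neural networks without restarts:\\
a short proof for analysis-sparse inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are widely used to reconstruct signals from incomplete data, but they seldom come with guarantees. Neyra-Nesterenko and Adcock showed that, under the robust null space property, vectors that are approximately $s$-sparse with respect to a frame of $M$ elements can be recovered stably and accurately by a network whose depth is of order $\sqrt{M/s}$ times the logarithm of the reciprocal accuracy. Their proof, like those of related results, takes the convergence theorem for a first-order method, accelerates it by restarts and then unrolls the two nested loops. In this work, we give a short, self-contained proof of their theorem. The network is a single recursion: soft thresholding with constant momentum and geometrically decreasing thresholds. Its analysis is one induction based on two elementary inequalities. No smoothing, projection, restart or convergence theorem is used. The argument also removes the orthogonality hypothesis on the measurement matrix, reduces the width and needs only one activation function.
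\end{abstract}

\section{Introduction}\label{sec:intro}

Many tasks in imaging and signal processing lead to a discrete linear inverse problem:
\begin{equation}\label{eq:problem}
\text{estimate $x \in \bbC^N$ from the data $y = Ax + e \in \bbC^m$.}
\end{equation}
The matrix $A \in \bbC^{m \times N}$ is known and the noise $e$ is not. When $m < N$, some prior knowledge of $x$ is indispensable. In the \emph{analysis-sparse} model, this knowledge is that $W^*x$ is close to a sparse vector, where $W \in \bbC^{N \times M}$ is a given frame.

\subsection{Deep neural networks with recovery guarantees}

Trained networks for \eqref{eq:problem} can be highly sensitive to perturbations of the data \cite{ARPAH}. This has prompted the search for explicit networks of moderate size that match the guarantees of compressed sensing. Colbrook, Antun and Hansen \cite{CAH} found such networks for sparsity in levels in an orthonormal basis. Neyra-Nesterenko and Adcock \cite{NA} treated analysis sparsity in an arbitrary frame by unrolling the NESTA algorithm \cite{BBC}. Their main theorem is the subject of this paper. Colbrook \cite{WARPd} obtained a related result under a general approximate sharpness condition, and Adcock, Colbrook and Neyra-Nesterenko \cite{ACN} later gave an abstract treatment of the underlying optimization argument.

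\subsection{Sublinear rates and restarts}

These proofs share a plan, which appears for noiseless, exactly sparse recovery in \cite{RBA}. One first quotes a sublinear convergence theorem, either for Nesterov's method applied to a smoothed problem \cite{Nesterov} or for the averaged primal-dual iteration \cite{CP16}. A sharpness inequality turns this into a reduction of the error by a fixed factor after sufficiently many steps. The method is then restarted with new parameters, and an induction over the restarts gives exponential decay. To obtain a network, one must finally express the inner and outer loops as layers. In \cite{NA}, each inner step involves two projections onto the set $\{u : \|Au-y\|_2 \leq \eta\}$, and unrolling it takes four lemmas, five layers and four activation functions.

\subsection{Contributions and related work}

It is natural to ask: \emph{can one write down the layers of a network directly, and check that an error bound shrinks from each layer to the next?} We show that one can. The resulting proof gives the main theorem of \cite{NA} in full, including the depth $\sqrt{M/s}$ with no additional logarithmic factor, and it relies on no external result.

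The components of our recursion are familiar. Alternating between soft thresholding and least squares is the splitting method of Wang, Yang, Yin and Zhang \cite{WYYZ}. The penalized functional behind it was studied for analysis-sparse recovery by Tan, Eldar, Beck and Nehorai \cite{TEBN}. Chambolle and Pock \cite{CP15} accelerated alternating minimization by momentum, and Tran-Dinh \cite{TD} did so while updating the penalty at every step, with sublinear rates. Our energy and comparison point are of the type used to analyze FISTA \cite{BT}. That constant momentum can replace restarts, for a fixed objective with quadratic growth, is shown by Aujol, Dossal, Labarri\`ere and Rondepierre \cite{ADLR}; see also the references therein. Decreasing thresholds are known to give exponential convergence under coherence assumptions, both for iterative thresholding \cite{JJL} and for its unrolled versions \cite{CLWY}.

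Our contribution is a way of coupling these components so that one induction suffices under the null space property alone. It rests on two choices. First, the momentum is $q^2$ and the threshold shrinks by the factor $\sqrt{q}$ at each step, for a single number $q<1$. As a result, all terms of the energy contract at the same rate. Second, the $n$th layer receives $(1-q^n)y$ in place of $y$. This makes the initial energy small, whatever the size of $A$.

\subsection{Outline}

The theorem is stated and discussed in Section \ref{sec:main}. Section \ref{sec:algorithm} defines the recursion and bounds its error. We write it as a network in Section \ref{sec:unrolling} and choose its depth in Section \ref{sec:final}. Section \ref{sec:conclusions} ends with some open questions.

\section{Results and discussion}\label{sec:main}

We write $\|\cdot\|_p$ for the $\ell^p$-norm and $\langle u,v\rangle = \operatorname{Re}(v^*u)$. For $z \in \bbC^M$ and $S \subseteq \{1,\dots,M\}$, the vector $z_S$ agrees with $z$ on $S$ and vanishes elsewhere. Given an integer $1 \leq s \leq M$, we set $\sigma_s(z) = \min_{|S| \leq s} \|z_{S^c}\|_1$.

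\subsection{Main result: networks for analysis-sparse models}

The following two hypotheses are taken from \cite{NA}. They are in force throughout the paper.

\begin{assumption}\label{ass:frame}
There is a $\beta \geq 1$ such that $\|v\|_2^2 \leq \|W^*v\|_2^2 \leq \beta\|v\|_2^2$ for all $v \in \bbC^N$.
\end{assumption}

\begin{definition}
We say that $(A,W)$ has the \emph{robust Null Space Property (rNSP)} of order $s$, with constants $0<\rho<1$ and $\gamma>0$, if
\[
\|(W^*v)_S\|_2 \leq \frac{\rho}{\sqrt{s}}\,\|(W^*v)_{S^c}\|_1 + \gamma\|Av\|_2
\qquad \text{whenever $v \in \bbC^N$ and $|S| \leq s$.}
\]
\end{definition}

For $\eta \geq 0$ and $\chi > 0$, the admissible signals and noise vectors form the class
\[
\bbI = \Big\{ (x,e) \in \bbC^N \times \bbC^m : \|x\|_2 \leq 1,\ \|e\|_2 \leq \eta,\ \frac{\sigma_s(W^*x)}{\sqrt{s}} + \eta \leq \chi \Big\}.
\]

\begin{theorem}[Stable, accurate and efficient networks]\label{thm:main}
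Suppose that $m \leq N$, that Assumption \ref{ass:frame} holds and that $(A,W)$ has the rNSP of order $s$ with constants $\rho$ and $\gamma$. Given $\eta \geq 0$, $\chi>0$, $0<r<1$ and $k \geq 1$, there is an explicit neural network $\cN : \bbC^m \to \bbC^N$, of width $N+M$ and with at most $c_2 \sqrt{M/s}\; k$ layers, such that
\[
\|x - \cN(Ax+e)\|_2 \leq c_1 \chi + r^k, \qquad \forall (x,e) \in \bbI .
\]
The constants are
\[
c_1 = \frac{48\max\{1,\gamma\}}{1-\rho}, \qquad
c_2 = 2 + \frac{96}{1-\rho}\,\log\frac{12\sqrt{\beta}}{(1-\rho)\,r}.
\]
\end{theorem}

\subsection{Discussion}

We make three comments on this statement.

First, it contains the main theorem of \cite[Sec.~2.1]{NA}. That theorem has the additional hypothesis $AA^* = \nu I$ and the width bound $3N+M$, and it allows $c_1$ to depend on $(\rho,\gamma,r)$ and $c_2$ on $(\rho,\gamma,\beta,r)$. Our network is not an unrolling of NESTA, but it lies in the same class of networks (see Section \ref{ss:class}). Its only nonlinearity is soft thresholding.

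Second, the depth is independent of $\|A\|_2$ and only logarithmic in $\beta$. The depth in \cite{NA} grows like $\sqrt{\beta}$. The networks of \cite{WARPd} also dispense with the condition $AA^*=\nu I$, but their depth bound is proportional to $(\|A\|_2^2+\|W\|_2^2)^{1/2}$.

Third, our weights involve the inverse of one positive definite $N \times N$ matrix, which does not depend on the data. This is only a convenience. When $AA^*=\nu I$, the same proof gives the theorem of \cite{NA} with layers that require, as NESTA does, no matrices other than $A$, $W$ and their adjoints. See Remark \ref{rem:inverse}.

\section{Thresholding algorithm with constant momentum}\label{sec:algorithm}

We fix the constants
\begin{equation}\label{eq:constants}
C = \frac{2}{1-\rho}, \qquad \omega = \sqrt{\frac{s}{M}}, \qquad \lambda = \frac{\omega}{24C}, \qquad q = 1-\lambda, \qquad t = \sqrt{q}.
\end{equation}
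Given $\epsilon_0>0$, the error scale, the threshold and the weight of the data at step $n \geq 0$ are
\begin{equation}\label{eq:schedule}
\epsilon_n = t^n\epsilon_0, \qquad \tau_n = \frac{\omega^2\epsilon_n}{\sqrt{s}}, \qquad a_n = 1-q^n .
\end{equation}
Let $\cS_\tau(w) = \max\{|w|-\tau,0\}\operatorname{sgn}(w)$ denote complex soft thresholding, applied to vectors entrywise. The recursion is shown in Algorithm \ref{alg:main}. The matrix in line 4 is invertible because $WW^* \succeq I$.

\begin{algorithm}[ht]
\caption{Soft thresholding with constant momentum}\label{alg:main}
\begin{algorithmic}[1]
\Require Data $y$, scale $\epsilon_0>0$, number of steps $K$, initial values $x_{-1}=x_0=0$ and $z_0=0$
\Ensure The vector $x_K$
\For{$n = 0,1,\dots,K-1$}
\State $\bar{x}_n \leftarrow x_n + q^2(x_n - x_{n-1})$
\State $z_{n+1} \leftarrow \cS_{\tau_{n+1}}(W^*\bar{x}_n)$
\State $x_{n+1} \leftarrow (WW^* + \gamma^2\omega^2A^*A)^{-1}\,(Wz_{n+1} + \gamma^2\omega^2a_{n+1}A^*y)$
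\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Two elementary inequalities}

The first inequality is the usual consequence of the rNSP, cf.\ \cite[Thm.~4.25]{FR}.

\begin{lemma}\label{lem:rnsp}
For all $u,v \in \bbC^N$,
\[
\|W^*(u-v)\|_2 \leq C\left( \frac{\|W^*u\|_1 - \|W^*v\|_1 + 2\sigma_s(W^*v)}{\sqrt{s}} + 2\gamma\|A(u-v)\|_2 \right).
\]
\end{lemma}

\begin{proof}
Let $h = W^*(u-v)$ and $b = \gamma\sqrt{s}\,\|A(u-v)\|_2$, and let $d$ be the numerator above. Let $S$ and $T$ index $s$ entries of largest modulus of $W^*v$ and of $h$, respectively. The triangle inequality on $S$ and on $S^c$ gives $\|h_{S^c}\|_1 \leq d + \|h_S\|_1$, and the rNSP gives $\|h_S\|_1 \leq \sqrt{s}\,\|h_S\|_2 \leq \rho\|h_{S^c}\|_1 + b$. Hence
\[
\|h_{T^c}\|_1 \leq \|h_{S^c}\|_1 \leq \frac{d+b}{1-\rho}.
\]
The entries of $h_{T^c}$ have modulus at most $\|h\|_2/\sqrt{s}$, so $\|h\|_2^2 \leq \|h\|_2\,(\|h_T\|_2 + \|h_{T^c}\|_1/\sqrt{s})$. Applying the rNSP on $T$, we obtain $\sqrt{s}\,\|h\|_2 \leq 2\|h_{T^c}\|_1 + b \leq C(d+2b)$.
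\end{proof}

The second describes one step of the algorithm in terms of the functional
\[
F_n(z,u) = 2\tau_n\|z\|_1 + \|z - W^*u\|_2^2 + \gamma^2\omega^2\|Au - a_ny\|_2^2 .
\]
It is an instance of the three- and four-point properties of alternating minimization \cite{CT}.

\begin{lemma}\label{lem:step}
For all $z \in \bbC^M$ and $u \in \bbC^N$,
\[
F_{n+1}(z_{n+1},x_{n+1}) + \|W^*(x_{n+1}-u)\|_2^2
\leq F_{n+1}(z_{n+1},u)
\leq F_{n+1}(z,u) + \|W^*(\bar{x}_n-u)\|_2^2 .
\]
\end{lemma}

\begin{proof}
By line 4, $x_{n+1}$ minimizes the quadratic function $F_{n+1}(z_{n+1},\cdot)$, whose second-order part has matrix $WW^* + \gamma^2\omega^2A^*A \succeq WW^*$. This gives the first inequality. By line 3, the vector $p = W^*\bar{x}_n - z_{n+1}$ satisfies $\|p\|_\infty \leq \tau_{n+1}$ and $\langle p,z_{n+1}\rangle = \tau_{n+1}\|z_{n+1}\|_1$. With $w = z - z_{n+1}$, it follows that
\begin{align*}
F_{n+1}(z,u) - F_{n+1}(z_{n+1},u)
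&\geq 2\langle p,w\rangle + 2\langle z_{n+1}-W^*u,w\rangle + \|w\|_2^2 \\
&= 2\langle W^*(\bar{x}_n-u),w\rangle + \|w\|_2^2
\;\geq\; -\|W^*(\bar{x}_n-u)\|_2^2 . \qedhere
\end{align*}
\end{proof}

\subsection{Error bound}

\begin{theorem}[Error of the iterates]\label{thm:iterates}
Let $y = Ax+e$ with $\|x\|_2 \leq 1$ and $\|e\|_2 \leq \eta$, and suppose that
\begin{equation}\label{eq:scales}
\epsilon_0 \geq \sqrt{\beta}, \qquad \epsilon_K \geq 4\left(\frac{\sigma_s(W^*x)}{\sqrt{s}} + \gamma\eta\right).
\end{equation}
Then Algorithm \ref{alg:main} satisfies $\|x_n - x\|_2 \leq \|W^*(x_n-x)\|_2 \leq 6C\epsilon_n$ for $0 \leq n \leq K$.
\end{theorem}

\begin{proof}
The first inequality is Assumption \ref{ass:frame}. For the second, define the energy
\[
E_n = 2\tau_n\Delta_n + \|R_n\|_2^2, \qquad
\Delta_n = \|z_n\|_1 - a_n\|W^*x\|_1, \qquad
R_n = \begin{pmatrix} z_n - W^*x_n \\ \gamma\omega\,(Ax_n - a_ny) \\ W^*(x_n - qx_{n-1} - \lambda x) \end{pmatrix}.
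\]
Since $a_0=0$, we have $E_0 = \lambda^2\|W^*x\|_2^2 \leq \omega^2\epsilon_0^2$. Now assume that $E_n \leq \omega^2\epsilon_n^2$ for some $n \leq K$. We show that the error bound holds at step $n$ and, if $n<K$, that $E_{n+1} \leq \omega^2\epsilon_{n+1}^2$. The theorem then follows by induction.

\medskip\noindent
\emph{The energy controls the error.} The first two blocks of $R_n$ give
\[
\|W^*x_n\|_1 \leq \|z_n\|_1 + \sqrt{M}\,\|R_n\|_2, \qquad
\gamma\|A(x_n - a_nx)\|_2 \leq \frac{\|R_n\|_2}{\omega} + \gamma\eta .
\]
Apply Lemma \ref{lem:rnsp} with $u = x_n$ and $v = a_nx$. Using $0 \leq a_n \leq 1$ and \eqref{eq:scales}, and then the AM--GM inequality, we get
\begin{align*}
\frac{\|W^*(x_n - a_nx)\|_2}{C}
&\leq \frac{\Delta_n}{\sqrt{s}} + \frac{3\|R_n\|_2}{\omega} + \frac{\epsilon_n}{2} \\
&\leq \frac{\Delta_n}{\sqrt{s}} + \frac{\|R_n\|_2^2}{2\omega^2\epsilon_n} + 5\epsilon_n
= \frac{E_n}{2\omega^2\epsilon_n} + 5\epsilon_n \leq \frac{11}{2}\,\epsilon_n .
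\end{align*}
Also $\|W^*(a_nx - x)\|_2 \leq q^n\sqrt{\beta} \leq \epsilon_n \leq C\epsilon_n/2$. Therefore
\begin{equation}\label{eq:error}
\|W^*(x_n-x)\|_2 \leq 6C\epsilon_n .
\end{equation}

\medskip\noindent
\emph{The energy contracts.} Let $z = qz_n + \lambda W^*x$ and $u = qx_n + \lambda x$. Since $a_{n+1} = qa_n + \lambda$ and $1-q+q^2 = q+\lambda^2$, we have $\|z\|_1 - a_{n+1}\|W^*x\|_1 \leq q\Delta_n$ and
\[
\begin{pmatrix} z - W^*u \\ \gamma\omega\,(Au - a_{n+1}y) \\ W^*(\bar{x}_n - u) \end{pmatrix}
= qR_n + \lambda D_n, \qquad \text{where} \quad
D_n = \begin{pmatrix} 0 \\ -\gamma\omega e \\ \lambda W^*(x_n - x) \end{pmatrix}.
\]
Subtracting $2\tau_{n+1}a_{n+1}\|W^*x\|_1$ from both ends of the inequality in Lemma \ref{lem:step} thus gives
\[
E_{n+1} \leq 2\tau_{n+1}q\Delta_n + \|qR_n + \lambda D_n\|_2^2 .
\]
Here $\tau_{n+1}q = t^3\tau_n$ and $qR_n + \lambda D_n = t\,(tR_n) + (1-t)\,\big((1+t)D_n\big)$. By convexity of $\|\cdot\|_2^2$,
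\[
E_{n+1} \leq t^3E_n + 4(1-t)\|D_n\|_2^2 ,
\]
whatever the sign of $\Delta_n$. By \eqref{eq:scales}, \eqref{eq:error} and the choice of $\lambda$, the last two blocks of $D_n$ each have norm at most $\omega\epsilon_n/4$. Hence $4\|D_n\|_2^2 \leq \omega^2\epsilon_n^2/2 \leq t^2\omega^2\epsilon_n^2$, and we conclude that
\[
E_{n+1} \leq \big(t^3 + (1-t)t^2\big)\,\omega^2\epsilon_n^2 = \omega^2\epsilon_{n+1}^2 . \qedhere
\]
\end{proof}

\section{Unrolling}\label{sec:unrolling}

\subsection{The class of neural networks}\label{ss:class}

A network with $L \geq 2$ layers is a map
\[
\cN(y) = A^{(L)} \circ \sigma^{(L-1)} \circ A^{(L-1)} \circ \cdots \circ \sigma^{(1)} \circ A^{(1)}(y).
\]
Each $A^{(l)}$ is an affine map whose bias may depend affinely on the input $y$. Each $\sigma^{(l)}$ applies a scalar activation function to a prescribed set of coordinates and acts as the identity on the others. The width is the largest dimension of a layer. This is the class of \cite[Sec.~4.1]{NA}, except that we have no use for the multiplicative activations that are also permitted there.

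\subsection{The unrolled algorithm}

\begin{lemma}\label{lem:unroll}
For $K \geq 1$, the map $y \mapsto x_K$ defined by Algorithm \ref{alg:main} is a network with $K+1$ layers, width $N+M$ and the single activation function $\cS_1$.
\end{lemma}

\begin{proof}
Let the $n$th hidden layer hold $(z_n/\tau_n,\,x_{n-1}) \in \bbC^{M+N}$, for $1 \leq n \leq K$. For $n=1$ this is the zero vector. By lines 4 and 2, both $x_n$ and $\bar{x}_n$ are linear functions of the $n$th hidden layer and $y$. The next hidden layer is obtained by forming $(W^*\bar{x}_n/\tau_{n+1},\,x_n)$ and applying $\cS_1$ to the first $M$ coordinates. The last affine map returns $x_K$.
\end{proof}

\section{Final arguments}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\cN$ be the network of Lemma \ref{lem:unroll} with
\[
K = \left\lceil \frac{2}{\lambda}\,\log\frac{6C\sqrt{\beta}}{r^k} \right\rceil, \qquad
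\epsilon_0 = \sqrt{\beta} + 4\max\{1,\gamma\}\,\chi\, t^{-K}.
\]
These parameters do not depend on $(x,e)$, and \eqref{eq:scales} holds for every $(x,e) \in \bbI$. Since $t^K \leq \exp(-\lambda K/2)$, Theorem \ref{thm:iterates} gives
\[
\|x - \cN(Ax+e)\|_2 \leq 6C\epsilon_K = c_1\chi + 6C\sqrt{\beta}\,t^K \leq c_1\chi + r^k .
\]
Finally, $2/\lambda = 48C\sqrt{M/s}$ and $\log(6C\sqrt{\beta}/r^k) \leq k\log(6C\sqrt{\beta}/r)$. The number of layers is therefore $K+1 \leq c_2\sqrt{M/s}\;k$.
\end{proof}

\begin{remark}[Avoiding the matrix inverse]\label{rem:inverse}
The following variant is not needed for Theorem \ref{thm:main}. Let $P = \beta I - WW^* \succeq 0$, take $\lambda = \omega/(24C\sqrt{\beta})$ in \eqref{eq:constants}, and replace line 4 by
\[
x_{n+1} = (\beta I + \gamma^2\omega^2A^*A)^{-1}\,(Wz_{n+1} + P\bar{x}_n + \gamma^2\omega^2a_{n+1}A^*y).
\]
When $AA^* = \nu I$, the inverse is explicit:
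\[
(\beta I + \gamma^2\omega^2A^*A)^{-1} = \frac{1}{\beta}\Big(I - \frac{\gamma^2\omega^2}{\beta + \gamma^2\omega^2\nu}\,A^*A\Big).
\]
Now $x_{n+1}$ minimizes $u \mapsto F_{n+1}(z_{n+1},u) + \|P^{1/2}(\bar{x}_n-u)\|_2^2$, whose second-order part dominates $\beta I$. Together with the second inequality of Lemma \ref{lem:step}, this gives
\[
F_{n+1}(z_{n+1},x_{n+1}) + \beta\|x_{n+1}-u\|_2^2 \leq F_{n+1}(z,u) + \beta\|\bar{x}_n-u\|_2^2 .
\]
The proof of Theorem \ref{thm:iterates} then applies with $\sqrt{\beta}\,I$ in place of $W^*$ in the third block of each column vector. Indeed, this block is estimated only in $E_0$ and in $D_n$, where $\lambda\sqrt{\beta}\,\|x\|_2 \leq \omega\epsilon_0$ and $\lambda\sqrt{\beta}\,\|x_n-x\|_2 \leq \omega\epsilon_n/4$. The $n$th hidden layer must also hold $\bar{x}_{n-1}$. We obtain Theorem \ref{thm:main} with width $2N+M$ and with $\sqrt{\beta}\,c_2$ in place of $c_2$, which still contains the theorem of \cite{NA}.
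\end{remark}

\section{Conclusions}\label{sec:conclusions}

We have shown that the theorem of Neyra-Nesterenko and Adcock follows from a single energy estimate for a thresholding recursion. The iterates are compared directly with the unknown signal. Consequently, the proof has no need to solve an $\ell^1$-minimization problem, to keep the iterates feasible or to restart them, and each step is one layer.

Some questions remain. We chose the constants to make the proof easy to check, and we make no claim about numerical performance relative to restarted methods. Moreover, as in \cite{NA}, the parameters depend on $s$, $\rho$, $\gamma$ and the target accuracy. Restart schemes can adapt to unknown constants of this kind \cite{ACN}, and it would be interesting to know whether a single recursion can do the same.

\end{document}
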